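# The Multi-Stage Assignment Problem with Heterogeneous Costs: Envy Independent of the Number of Stages

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multi-stage assignment problem, $n$ agents receive node-disjoint paths through $K$ stages of nodes, where adjacent stages are completely joined. When all agents have the same edge costs in $[0,M]$, envy arbitrarily close to $2M$ is known to be achievable. We let every agent have her own edge costs in $[0,M]$.

When $n$ is a prime power, we prove that an assignment with envy at most $6M$ exists, which is optimal up to a factor of 3. It can be chosen to use at most $2(n-1)$ edges outside any prescribed assignment, and this number is tight. The envy bound extends to every $n$ if each stage has at least as many nodes as the least prime power $q\ge n$. The underlying theorem allows arbitrary preferences over paths. For every $n\ge2$, without spare nodes, we give a randomized polynomial-time algorithm with envy $O(M\log n)$, whatever the number of stages. The $6M$ bound is existential, and a constant bound for all $n$ without spare nodes remains open.

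## 1 Introduction

Many assignment problems unfold in stages. A product visits one workstation in each phase of manufacturing, and a worker takes one shift on each day. The cost of a step depends on where it starts and where it ends. A fully connected multi-stage (FCMS) graph models this situation, and an assignment is a set of node-disjoint paths, one for each agent.

Vibulan, Dhamal and Jain [1] studied fairness in this model when all agents have the same edge costs, bounded by $M$. By repeatedly swapping the tails of the costliest and the cheapest path, they obtain envy $(2+\alpha)M$ for any $\alpha>0$. They also show that $2M$ can be unavoidable. Thus unfairness need not grow with the length of the process. They leave agents with individual preferences as a future direction.

Such preferences are the usual case. One client's product is expensive to transport, while another's is expensive to process at a particular plant. We therefore give each agent her own edge costs, by which she judges every path. Numerical preferences over nodes can be included in these costs.

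Two difficulties arise. There is no longer a costliest path, and a swap that reconciles two agents may make a third one very envious. Also, every change of route introduces a new edge, on whose cost the agents may disagree. A procedure that keeps correcting envy keeps adding such errors. We give two ways of preventing them from accumulating.

### Our Contributions and Results

- For a **prime-power number of agents**, we show the following.
  - Under arbitrary preferences over paths, some assignment is envy-free up to changing one node of the envious agent's path and two nodes of the envied path [Theorem 1].
  - Under heterogeneous edge costs, some assignment has envy at most $6M$ and uses at most $2(n-1)$ edges outside a prescribed assignment [Theorem 2]. The first bound is tight up to a factor of 3, and the second is tight [Observation 1].
  - Indivisible items can be divided evenly within every category, under arbitrary valuations, so that three substitutions remove any envy [Corollary 2].
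- For **any number of agents** with heterogeneous edge costs, we show the following.
  - Envy at most $6M$ is achievable if every stage has at least $q(n)=n+O(n^{0.525})$ nodes, where $q(n)$ is the least prime power that is at least $n$ [Corollary 1].
  - Without spare nodes, the *Shadow-Balance* algorithm finds an assignment with envy $O(M\log n)$ in expected polynomial time [Theorem 3].

## 2 Related Work

When costs lie on nodes, the stages are categories of additive items. Biswas and Barman [2] obtain envy-freeness up to one item in that setting by letting envious agents pick first in each category. With edge costs this argument fails, because an agent who picks first may stand at a node whose outgoing edges are all expensive. In the repeated matching model of Caragiannis and Narang [3], an item's value depends on how often the agent has received it, rather than on her previous item.

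The continuous counterpart of our problem is multi-layered cake cutting [4]. For prime-power $n$, Igarashi and Meunier [5] find an envy-free division with $n-1$ cuts, each crossing all layers. Every agent may change layers at every cut, so direct rounding gives envy $O(nM)$ in our model. Our construction has only $2(n-1)$ changes over all agents together.

For non-additive valuations with bounded marginals and prime-power $n$, Dupré la Tour and Fujii [6] prove a discrepancy bound of $O(\sqrt{n\log n})$. For arbitrary valuations and prime-power $n$, Dupré la Tour and Igarashi [7] obtain envy-freeness up to one item from each bundle. Cookson, de Raaij, Dupré la Tour and Shah [8] strengthen this to bundles of nearly equal size, which is the case of a single category. (They also announce an addendum with stronger results; our comparison is with the main paper.) These theorems do not enforce one item from each of many categories. Barman [9] treats many categories for any $n$ and one common Lipschitz function. There, each bundle is guaranteed to meet half of the categories, and the errors are multiplicative and polylogarithmic.

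Several of our ingredients have earlier sources. The topological input is a theorem of Blagojević and Ziegler [10], applied through Gale's averaging trick [11] as in [5, 7, 8, 12]. Virtual valuations with one comparison for the owner and another for all observers appear in [8]. Ours are built from budget sets, in the spirit of Budish [13]. The tree structure of polynomial monodromy is classical [14], and rounding along a forest goes back at least to Lenstra, Shmoys and Tardos [15]. Section 5 uses standard exponential tilting. Small biases that control accumulated error also drive the self-balancing walk of Alweiss, Liu and Sawhney [16].

## 3 Preliminaries

An FCMS graph has stages $V_1,\dots,V_K$, each with at least $n\ge2$ nodes. Its edges form the *layers* $E_s=V_s\times V_{s+1}$ for $1\le s<K$. The graph is *balanced* (BFCMS) if every stage has exactly $n$ nodes. A *path* consists of one node from each stage. A *solution* $S=(P_1,\dots,P_n)$ gives node-disjoint paths to the agents.

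Agent $i$ has edge costs $c_i(e)\in[0,M]$, and $c_i(P)=\sum_{e\in P}c_i(e)$.

**Definition 1 (Envy of a Solution).** $\mathcal E(S)=\max_{i,j}\,\big(c_i(P_i)-c_i(P_j)\big)$.

For identical costs this is the definition of [1].

**Definition 2 (Distance between Paths).** $\operatorname{dist}(P,Q)$ is the number of stages in which $P$ and $Q$ use different nodes.

A node meets at most two edges of a path, so
$$|c_i(P)-c_i(Q)|\le 2M\operatorname{dist}(P,Q).\tag{1}$$

Given a reference solution $S^*$, we call an edge *new* if it lies on no path of $S^*$.

**Observation 1.** *For every $n\ge2$, even with identical costs:*

*(a) there is a BFCMS instance in which every solution has envy $2M$;*

*(b) there is a BFCMS instance with a reference solution such that envy at most $6M$ requires at least $2(n-1)$ new edges.*

*Proof.* Part (a) extends the two-agent example of [1]. Take $K=3$. Let the edges at one middle node cost $M$, and let all others cost $0$. One agent pays $2M$ and the others pay nothing.

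For (b), take $K=7n$. Let the edges of one reference path cost $M$, and let all others cost $0$. Each change of owner between consecutive nodes of that path requires two new edges in that layer. With fewer than $2(n-1)$ new edges there are at most $n-2$ changes. Some agent then pays nothing, while another pays at least $(K-n+1)M/(n-1)>6M$. ∎

## 4 Fair Assignment for a Prime-Power Number of Agents

The main theorem of this section does not require a path's cost to be a sum over its edges.

**Theorem 1.** *Let $n$ be a prime power, let $S^*$ be a solution on an FCMS graph, and let $c_1,\dots,c_n$ be arbitrary real functions on paths. There is a solution $(P_1,\dots,P_n)$ with at most $2(n-1)$ new edges, and there are paths $Q_i,R_i$ with $\operatorname{dist}(P_i,Q_i)\le1$ and $\operatorname{dist}(Q_i,R_i)\le1$, such that*
$$c_i(Q_i)\le c_i(R_j)\qquad\text{for all } i,j.$$

Delete the nodes that $S^*$ does not use. Index its paths by $\mathbb Z_n$, and let $v_{s,k}$ be the node of path $k$ in stage $s$. We represent stage $s$ by the time interval $I_s=\big(\frac{s-1}K,\frac sK\big)$.

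The proof first builds a continuous family of schedules for $n$ anonymous *positions*. It then offers a menu of paths at each position, and finds a schedule in which different agents prefer different menus. The swaps of each schedule form a forest, which makes the agents' choices almost compatible.

### 4.1 Schedules with at Most $n-1$ Swaps

Let $\mathrm{Conf}_n$ be the space of tuples $z=(z_1,\dots,z_n)$ of distinct complex numbers. We read $\pi_{z,\theta}(j)=k$ as saying that position $j$ follows reference path $k$ at time $\theta$.

**Lemma 1.** *There are bijections $\pi_{z,\theta}:[n]\to\mathbb Z_n$, defined for each $z\in\mathrm{Conf}_n$ and all but finitely many $\theta\in(0,1)$, with the following properties.*

*(a) Their domain is open, and $\pi_{z,\theta}$ is locally constant in $(z,\theta)$.*

*(b) Permuting the coordinates of $z$ permutes the positions in the same way.*

*(c) For each $z$ there is a forest $F$ on $[n]$ whose edges are labelled with times in $(0,1)$. As $\theta$ increases, $\pi_{z,\theta}$ changes only at these times. At such a time, the edges with that label are processed in some order, and the two endpoints of each exchange their values.*

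The proof is in Appendix A. The positions are the roots of the polynomial $\prod_j(w-z_j)$, and the swaps come from its $n-1$ critical points.

### 4.2 Menus and Virtual Costs

A position may have high degree in $F$, and rounding each of its swaps separately could then cause a large error. We instead let its owner choose the rounding from a menu.

Fix $z$ and a position $j$. Let $x_j(v_{s,k})$ be the measure of $\{\theta\in I_s:\pi_{z,\theta}(j)=k\}$. Give each node $v\in V_s$ the price
$$\omega_j(v)=1-\frac{x_j(v)}{\max_{v'\in V_s}x_j(v')}\in[0,1].$$
Every stage has a node of price $0$, and nodes with $x_j(v)=0$ have price $1$. The price of a path is the sum of its node prices. Let $\mathcal M_j(b)$ be the set of paths of price at most $b$, which is nonempty for $b\ge0$. With $b_1=\frac12$ and $b_0=\frac12(1-\frac1K)$, define the *virtual cost*
$$\tilde c_{ij}(z)=\frac1{b_1-b_0}\int_{b_0}^{b_1}\ \min_{P\in\mathcal M_j(b)}c_i(P)\,db .$$

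**Lemma 2.** *Each $\tilde c_{ij}$ is continuous. For every $z$, position $j$ and agent $i$, there are paths $Q,R$ with $\operatorname{dist}(Q,R)\le1$ such that $x_j(v)>0$ for all nodes $v$ of $Q$, and*
$$c_i(Q)\le\tilde c_{ij}(z),\qquad \tilde c_{kj}(z)\le c_k(R)\quad\text{for every agent }k.$$

*Proof.* By Lemma 1(a) and dominated convergence, $x_j(v)$ is continuous in $z$. So are the prices, since their denominators are at least $1/(nK)$. If $b$ is not the price of any path at $z$, then $\mathcal M_j(b)$ is constant near $z$. Only finitely many $b$ are excluded, so dominated convergence shows that $\tilde c_{ij}$ is continuous.

Let $Q$ minimize $c_i$ over the largest menu $\mathcal M_j(b_1)$. Then $c_i(Q)\le\tilde c_{ij}(z)$, and $Q$ has no node of price $1$. Obtain $R$ by replacing the highest-priced node of $Q$ with a node of price $0$ in the same stage. This removes at least a $1/K$ fraction of the price. Hence $R\in\mathcal M_j(b)$ for all $b\ge b_0$, which gives the second inequality for every agent. ∎

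We use the following case of [10, Theorem 1.2]. *If $n$ is a prime power, then no continuous map from $\mathrm{Conf}_n$ to the unit sphere of $\{y\in\mathbb R^n:\sum_jy_j=0\}$ commutes with all permutations of the coordinates.*

**Lemma 3.** *If $n$ is a prime power and $\varepsilon>0$, then some $z$ satisfies $\tilde c_{ii}(z)<\tilde c_{ij}(z)+\varepsilon$ for all $i,j$.*

*Proof.* Form the matrix with entries $\max\{0,\ \varepsilon+\min_k\tilde c_{ik}(z)-\tilde c_{ij}(z)\}$, and scale each row to have sum $1$. Its vector of column sums is continuous in $z$, has total $n$, and commutes with permutations by Lemma 1(b). If this vector were never $(1,\dots,1)$, subtracting $(1,\dots,1)$ and normalizing would contradict the quoted theorem.

So the matrix is doubly stochastic for some $z$. By the Birkhoff–von Neumann theorem, its positive entries contain a perfect matching of agents to positions. Permute the coordinates of $z$ so that agent $i$ is matched to position $i$. ∎

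### 4.3 Rounding along the Forest

*Proof of Theorem 1.* Choose $\varepsilon>0$ smaller than every positive difference $c_i(P)-c_i(P')$, and take $z$ from Lemma 3. Let $Q_i,R_i$ be given by Lemma 2 for agent $i$ and position $i$. Then
$$c_i(Q_i)\le\tilde c_{ii}(z)<\tilde c_{ij}(z)+\varepsilon\le c_i(R_j)+\varepsilon ,$$
so $c_i(Q_i)\le c_i(R_j)$. It remains to turn the paths $Q_i$ into disjoint paths.

Write $\pi_\theta=\pi_{z,\theta}$, and root each tree of $F$. Let $F_s$ be the spanning subforest whose edges have labels in $I_s$. For each component $B$ of $F_s$, including singletons, the set $\pi_\theta(B)$ is the same for all $\theta\in I_s$ at which it is defined. These sets partition $\mathbb Z_n$.

Let $i$ be the vertex of $B$ nearest its root, and let $v_{s,k}$ be the node of $Q_i$ in stage $s$. Since $x_i(v_{s,k})>0$, some $\theta_B\in I_s$ has $\pi_{\theta_B}(i)=k$. Give every agent $j\in B$ the node $v_{s,\pi_{\theta_B}(j)}$. Doing this for all components and stages assigns each node exactly once, and so defines a solution $(P_1,\dots,P_n)$.

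Agent $j$ receives her node of $Q_j$ whenever she is the vertex of her component nearest the root. This fails only if the edge to her parent has its label in $I_s$, which holds for at most one $s$. Hence $\operatorname{dist}(P_j,Q_j)\le1$.

Finally, $P_j$ is obtained by reading $\pi_\theta(j)$ at an increasing sequence of times, one in each $I_s$. It uses a new edge only when an edge of $F$ at $j$ has its label between two consecutive reading times. The number of new edges is therefore at most $\sum_j\deg_F(j)\le2(n-1)$. ∎

**Theorem 2.** *Let $n$ be a prime power and let the agents have heterogeneous edge costs in $[0,M]$. For every solution $S^*$ on an FCMS graph, there is a solution $S$ with at most $2(n-1)$ new edges and $\mathcal E(S)\le6M$.*

*Proof.* By Theorem 1 and (1),
$$c_i(P_i)\le c_i(Q_i)+2M\le c_i(R_j)+2M\le c_i(P_j)+6M.\qquad∎$$

### 4.4 A Note on the Cost of Fairness

Suppose that an operator has edge weights in $[0,M]$, and let $C(S)$ be the total weight of a solution. Taking $S^*$ to minimize $C$ in Theorem 2 gives $C(S)\le C(S^*)+2(n-1)M$, however the agents' costs differ from the operator's.

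The sum of the agents' own costs admits no such guarantee. Take a BFCMS graph with $n=2$. Let $c_1$ be $0$ on the edges of one path and $M$ elsewhere, and let $c_2=\delta c_1$ with $0<\delta<1$. The least sum of own costs is $\delta(K-1)M$. Every solution has $c_1(P_1)+c_1(P_2)\ge(K-1)M$. If agent 2 has envy at most $6M$, then $c_1(P_1)\ge(K-1)M/2-3M/\delta$. For large $K$, the ratio to the optimum is thus at least about $1/(2\delta)$.

### 4.5 Extensions to Spare Nodes and Category Constraints

**Corollary 1.** *Let $n$ be arbitrary, and let $q(n)$ be the least prime power that is at least $n$. If every stage has at least $q(n)$ nodes, then heterogeneous edge costs in $[0,M]$ admit a solution with envy at most $6M$.*

*Proof.* Add $q(n)-n$ agents with zero costs, apply Theorem 2, and discard their paths. ∎

By [17], the interval $[x-x^{0.525},x]$ contains a prime for all large $x$. Hence $q(n)=n+O(n^{0.525})$.

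Next consider indivisible items partitioned into categories. A *substitution* in a bundle removes at most one item and adds at most one item, within a single category. It is hypothetical, and the added item may belong to anyone.

**Corollary 2.** *Let $n$ be a prime power and let the agents have arbitrary valuations over bundles. There is an allocation $(A_1,\dots,A_n)$ of all items that gives each agent $\lfloor |D|/n\rfloor$ or $\lceil |D|/n\rceil$ items of every category $D$, and in which each $i$ does not envy any $j$ after at most one substitution in $A_i$ and two in $A_j$.*

*Proof.* Pad each category to a multiple of $n$ with fewer than $n$ dummy items. Split it into stages of size $n$, with all its dummies in one stage. Apply Theorem 1, where the cost of a path is minus the value of its real items. ∎

## 5 Fair Assignment for Any Number of Agents

We count arithmetic operations on reals, including exponentials and square roots, and draws from explicitly given finite distributions.

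**Theorem 3.** *For every $n\ge2$, every FCMS graph and all heterogeneous edge costs in $[0,M]$, a solution with envy $O(M\log n)$ exists and can be found in expected polynomial time. The implied constant is absolute.*

For $n=2$, apply C-Balance [1] with the costs of agent 1, which makes the two paths differ by at most $2M$ for her, and let agent 2 choose. From now on, assume $n\ge3$, keep $n$ nodes in each stage, and scale so that $M=1$.

We first solve a problem for each agent separately. A *shadow* of the agent picks edges with slightly biased probabilities, ignoring both connectivity and the other agents, and its cost vector ends near a convex target. We then couple a real solution with many shadows. Up to a shift common to all agents, each real cost vector will be close to the average of its shadows' vectors. Convexity transfers the guarantee, and the shift cancels in every comparison.

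### 5.1 Targets and Shadows

Write $c(e)=(c_1(e),\dots,c_n(e))$. For $u\in V_s$, let $r_s(u)$ be the average of $c(u,v)$ over $v\in V_{s+1}$, with $r_K=0$. Let $\mu_s$ be the average of $r_s$ over $V_s$. Define
$$g_s(u,v)=c(u,v)-r_s(u)+r_{s+1}(v)-\mu_{s+1}\in[-2,2]^n .$$
This function is *row-centered*: its average over $v$ is zero for every $u$. For a path $P=(v_1,\dots,v_K)$, telescoping gives
$$c(P)=\sum_{s<K}g_s(v_s,v_{s+1})+r_1(v_1)+\sum_{s\ge2}\mu_s.\tag{2}$$

We treat odd and even layers separately. Fix a nonempty parity class $L\subseteq\{1,\dots,K-1\}$. For a sequence of edges $e_s\in E_s$, $s\in L$, put
$$Y=4\sum_{s\in L}g_s(e_s)\in\mathbb R^n.$$
Let $\mathbb P_0$ and $\mathbb E_0$ refer to independent uniform edges, so that $\mathbb E_0Y=0$. Let $\sigma_j$ be the larger of $1$ and the standard deviation of $Y_j$ under $\mathbb P_0$. Then $\sigma_j\le8\sqrt K$. Inequalities between vectors are coordinatewise.

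**Lemma 4.** *In polynomial time, with probability at least $0.99$, one can find $a\in\mathbb R^n$ with $|a_j|=O(n\sigma_j)$ such that, for every $j$,*
$$\mathbb P_0\big(Y\ge a,\ Y_j<a_j+1\big)\ \ge\ \beta_j:=\frac1{24n^2\sigma_j}.$$

*Proof.* Start with $a_j=-2n\sigma_j$. Chebyshev's inequality gives $\Psi:=\mathbb P_0(Y\ge a)\ge3/4$. Estimate each displayed probability to within $\beta_j/2$. If some estimate is below $3\beta_j/2$, increase that $a_j$ by $1$ and repeat. If the estimates are accurate, such a step lowers $\Psi$ by less than $2\beta_j$, and on stopping all the required inequalities hold.

While $\Psi\ge1/2$, Chebyshev's inequality forces $a_j<2\sigma_j$ for all $j$. So, including the next step, coordinate $j$ has been increased at most $(2n+3)\sigma_j\le3n\sigma_j$ times. The total loss in $\Psi$ is at most $\sum_j3n\sigma_j\cdot2\beta_j=1/4$. By induction $\Psi\ge1/2$ throughout, and these bounds on the number of increases always hold. We stop regardless if one would be exceeded. By Hoeffding's inequality, polynomially many samples make all estimates accurate with probability at least $0.99$. ∎

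Given such a vector $a$, define the *defect*
$$d_j(y)=\max\Big\{y_j-a_j,\ \max_i(a_i-y_i)\Big\}.$$
It is convex and $1$-Lipschitz in the maximum norm, and $d_j(y)\ge|y_j-a_j|$. A small defect means that $y$ is not much above the threshold for agent $j$ and not much below it for anyone. In particular, for any vectors $y,y'$,
$$y_i-y'_i\le d_i(y)+d_j(y').\tag{3}$$

Call a law $\nu$ on $E_s$ *nearly uniform* if $|n^2\nu(e)-1|\le1/200$ for all $e$. Write $t^+=\max\{t,0\}$.

**Lemma 5.** *There is $\Gamma=O(\log n)$ with the following property. Given $a$ as in Lemma 4, each agent $j$ has a polynomial-time sampler, called a shadow, that draws edges $e_s$ for $s\in L$ in increasing order. Each edge is drawn from a nearly uniform law, computed from the shadow's earlier edges and fresh randomness. The resulting vector $Y$ satisfies*
$$\mathbb E\,(d_j(Y)-\Gamma)^+\le\frac1{100n}.$$

The proof is in Appendix B. It is there that the dependence on $K$ cancels.

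### 5.2 Steering the Real Paths

We assign the stages in order. Step $0$ tosses a fair coin $\xi_0\in\{0,1\}$ and assigns $V_1$ by a uniform bijection. Step $s\ge1$ tosses a fresh coin $\xi_s$ and assigns $V_{s+1}$. Layer $s$ is *steered* if $\xi_{s-1}=0$ and $\xi_s=1$. Otherwise $V_{s+1}$ is assigned by a fresh uniform bijection. A steered layer thus always starts from a freshly randomized stage.

For layer $s$, each agent $j$ submits a *request*, which is a nearly uniform law $\bar\nu_j$ on $E_s$. Requests for layer $s$ are fixed by the end of step $s-2$, and those for layer $1$ are fixed at the outset. Let $\mathcal H_s$ be the whole history through step $s$, including these requests, with $\mathcal H_{-1}$ denoting the outset.

**Lemma 6.** *Steered layers can be assigned in polynomial time so that the following holds. Conditionally on $\mathcal H_{s-2}$, the law $p_j$ of agent $j$'s edge in layer $s$ is computable in polynomial time, satisfies $p_j(e)\le2/n^2$ for all $e$, and obeys*
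$$\mathbb E_{p_j}g_s=4\,\mathbb E_{\bar\nu_j}g_s+m_s ,$$
*where the vector $m_s$ is determined by $\mathcal H_{s-2}$ and does not depend on $j$.*

*Proof.* Let $h_j(u,v)$ be $n^2\bar\nu_j(u,v)$ minus its average over $v$. Then $h_j$ is row-centered and $|h_j|\le1/100$. For a function $b$ on $E_s$, define
$$(Wb)(u,v)=\frac1{n-1}\sum_{u'\ne u}b(u',v),\qquad A=I-\frac{I-W}{n}.$$
The operator $W$ preserves row-centered functions. In the maximum norm, $\|I-A\|\le2/n\le2/3$, so $A$ is invertible on these functions and $\|A^{-1}\|\le3$. Put $b_j=16A^{-1}h_j$ and $\bar b=\frac1n\sum_jb_j$. Then $|b_j|<1/2$.

Suppose the layer is steered and the agents stand at $u_1,\dots,u_n$. The matrix
$$X(j,v)=\frac1n\Big(1+b_j(u_j,v)-\frac1n\sum_kb_k(u_k,v)\Big)$$
is doubly stochastic, with entries in $[0,2/n]$. Draw the next bijection from a Birkhoff–von Neumann decomposition of $X$.

Condition on $\mathcal H_{s-2}$. The layer is steered with probability $1/4$, and in that case $(u_1,\dots,u_n)$ is a uniform bijection. Agent $j$ then uses the edge $(u,v)$ with probability
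$$\frac1{n^2}\Big(1+\big(1-\tfrac1n\big)b_j-\tfrac1n\sum_{k\ne j}Wb_k\Big)(u,v)=\frac1{n^2}\big(1+16h_j-W\bar b\big)(u,v).$$
If the layer is not steered, her next node is uniform, so $g_s$ has mean zero. Row-centering also gives $n^{-2}\sum_eh_j(e)g_s(e)=\mathbb E_{\bar\nu_j}g_s$. The identity follows, with $m_s=-\frac1{4n^2}\sum_e(W\bar b)(e)\,g_s(e)$.

In the steered case, each edge has probability at most $\frac1n\cdot\frac2n$. In the other cases, the law of her starting node is uniform or is a row of the matrix $X$ for layer $s-1$, which $\mathcal H_{s-2}$ determines. Each edge then has probability at most $\frac2n\cdot\frac1n$. Averaging over the two coins computes $p_j$. ∎

### 5.3 The Shadow-Balance Algorithm

> **Algorithm 1: Shadow-Balance**
>
> 1. For each nonempty parity class, compute $a$ by Lemma 4 and start $N=640000\,n^3K$ shadows for each agent. An agent's request for a layer is the average of the laws that her shadows of that parity compute for it.
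> 2. Compute the requests for layers $1$ and $2$, if present, and perform step $0$.
> 3. For $s=1,\dots,K-1$:
>    - Assign $V_{s+1}$ as in Section 5.2. Let $e_s^j$ be the edge used by agent $j$.
>    - Advance each shadow of each agent $j$ in the class of $s$, independently. If its law is $\nu$, it copies $e_s^j$ with probability $1/4$, and otherwise draws from $(4\nu-p_j)/3$.
>    - Let these shadows compute their laws for layer $s+2$, if present.
> 4. Return the solution if its envy is at most $4\Gamma+5$. Otherwise restart.

*Proof of Theorem 3.* Each attempt takes polynomial time. We show that it succeeds with probability at least $0.94$. Condition on the computations of Lemma 4 succeeding, which has probability at least $0.98$.

Since $\nu$ is nearly uniform and $p_j\le2/n^2$, the vector $(4\nu-p_j)/3$ is a probability law. Given $\mathcal H_{s-2}$, the shadow's next edge has law
$$\tfrac14p_j+\tfrac34\cdot\tfrac13(4\nu-p_j)=\nu .$$
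So every shadow, viewed on its own, has exactly the distribution in Lemma 5.

Fix a class $L$ and an agent $j$. Let $e_s^{j,1},\dots,e_s^{j,N}$ be her shadows' edges, and let $Y^{j,1},\dots,Y^{j,N}$ be their final vectors. Condition on everything before the shadows advance in layer $s$. A shadow with law $\nu$ then has
$$\mathbb E\big[4g_s(e_s^{j,\ell})\big]=g_s(e_s^j)+4\,\mathbb E_\nu g_s-\mathbb E_{p_j}g_s .$$
Averaging over her shadows and applying Lemma 6 shows that
$$\Delta_s=g_s(e_s^j)-m_s-\frac4N\sum_{\ell=1}^Ng_s(e_s^{j,\ell})$$
has conditional mean zero. The shadows advance independently, so each coordinate of $\Delta_s$ has conditional variance at most $64/N$.

Put $Z^j=\sum_{s\in L}\big(g_s(e_s^j)-m_s\big)$. The $\Delta_s$ are martingale differences, and hence
$$\mathbb E\Big\|Z^j-\frac1N\sum_\ell Y^{j,\ell}\Big\|_\infty\le\Big(\sum_{s\in L}\mathbb E\|\Delta_s\|_2^2\Big)^{1/2}\le8\sqrt{\frac{nK}N}=\frac1{100n}.$$
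The function $(d_j-\Gamma)^+$ is convex and $1$-Lipschitz. Together with Lemma 5, this gives $\mathbb E\,(d_j(Z^j)-\Gamma)^+\le1/(50n)$. By Markov's inequality and a union bound, with probability at least $0.96$ we have $d_j(Z^j)\le\Gamma+1$ for all agents and both classes.

On this event, the shifts $m_s$ cancel and (3) gives, for each class and all $i,j$,
$$\sum_{s\in L}\big(g_s(e_s^i)-g_s(e_s^j)\big)_i=Z^i_i-Z^j_i\le2(\Gamma+1).$$
The first-stage terms in (2) differ by at most $1$. Therefore $c_i(P_i)-c_i(P_j)\le4\Gamma+5=O(\log n)$. ∎

## 6 Conclusion

Envy on multi-stage graphs need not grow with the number of stages, even when agents disagree about every edge. For prime-power $n$, the best worst-case guarantee lies between $2M$ and $6M$. For every $n$, envy $O(M\log n)$ is achievable in randomized polynomial time. The constants of that algorithm are large, and it carries no guarantee on total cost.

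Three questions remain. Is envy $O(M)$ achievable on balanced graphs for every $n$? Can the solution of Theorem 2 be found efficiently? Does heterogeneity ever force envy above $2M$?

## References

1. Vibulan J., S. Dhamal, S. Jain. The multi-stage assignment problem: a fairness perspective. ECAI, 2025. arXiv:2508.13856.
2. A. Biswas, S. Barman. Fair division under cardinality constraints. IJCAI, 2018.
3. I. Caragiannis, S. Narang. Repeatedly matching items to agents fairly and efficiently. arXiv:2207.01589.
4. H. Hosseini, A. Igarashi, A. Searns. Fair division of time: multi-layered cake cutting. IJCAI, 2020.
5. A. Igarashi, F. Meunier. Envy-free division of multi-layered cakes. arXiv:2106.02262.
6. M. Dupré la Tour, K. Fujii. Discrepancy and fair division for non-additive valuations. arXiv:2509.16802.
7. M. Dupré la Tour, A. Igarashi. From cake-cutting and necklace-splitting to fair division of indivisible items. Preprint, 2026.
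8. B. Cookson, J. de Raaij, M. Dupré la Tour, N. Shah. Balanced fair division. arXiv:2612.29275.
9. S. Barman. Equitable partitions under combinatorial constraints. arXiv:2612.24049.
10. P. Blagojević, G. Ziegler. Convex equipartitions via equivariant obstruction theory. *Israel J. Math.* 200, 2014. arXiv:1202.5504.
11. D. Gale. Equilibrium in a discrete exchange economy with money. *Int. J. Game Theory* 13, 1984.
12. D. Jojić, G. Panina, R. Živaljević. Splitting necklaces, with constraints. *SIAM J. Discrete Math.* 35, 2021.
13. E. Budish. The combinatorial assignment problem: approximate competitive equilibrium from equal incomes. *J. Political Economy* 119, 2011.
14. S. Lando, A. Zvonkin. *Graphs on Surfaces and Their Applications.* Springer, 2004.
15. J. K. Lenstra, D. Shmoys, É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Math. Programming* 46, 1990.
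16. R. Alweiss, Y. Liu, M. Sawhney. Discrepancy minimization via a self-balancing walk. STOC, 2021.
17. R. Baker, G. Harman, J. Pintz. The difference between consecutive primes, II. *Proc. London Math. Soc.* 83, 2001.

## Appendix A: Proof of Lemma 1

Let $f(w)=\prod_j(w-z_j)$. Its roots are simple, so its critical values are nonzero. Call $\theta\in\mathbb R$ *regular* for $z$ if the ray $\{te^{2\pi\mathrm i\theta}:t\ge0\}$ contains no critical value. At most $n-1$ values of $\theta$ modulo $1$ are not regular. The critical values vary continuously with $z$, so the regular pairs $(z,\theta)$ form an open set.

For regular $\theta$, the ray has unique lifts $\gamma_1,\dots,\gamma_n$ with $\gamma_j(0)=z_j$ and $f(\gamma_j(t))=te^{2\pi\mathrm i\theta}$. For each $t$ these $n$ points are distinct, and they tend to infinity with $t$. Near infinity we have $f=\varphi^n$, where
$$\varphi(w)=w\prod_j(1-z_j/w)^{1/n}$$
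is defined by principal branches and is injective. So for all large $t$,
$$\varphi(\gamma_j(t))=t^{1/n}e^{2\pi\mathrm i(\theta+k)/n}\tag{4}$$
for some $k\in\mathbb Z_n$ that does not depend on $t$. Distinct $j$ give distinct $k$. Define $\pi_{z,\theta}(j)=k$.

One large $t$ serves for all $z$ in a small neighbourhood, and for this $t$ the point $\gamma_j(t)$ depends continuously on the regular pair $(z,\theta)$. This proves (a). Part (b) holds because $f$ does not depend on the order of its roots.

For (c), fix $z$. Let $\theta^*$ be non-regular, and let $m$ be the number of critical points, counted with multiplicity, whose values lie on its ray. Take regular $\theta^-<\theta^*<\theta^+$ with no other non-regular value between them. Consider the loop that goes from $0$ far out along the ray of $\theta^-$, follows a circular arc to the ray of $\theta^+$, and returns to $0$. The index $k$ in (4) is constant along a lift of the arc. So the lift of the loop that starts at $z_j$ ends at the root $z_{j'}$ with $\pi_{z,\theta^+}(j')=\pi_{z,\theta^-}(j)$.

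In the complement of the critical values, this loop is homotopic to a product of simple loops, one around each enclosed critical value. Near a critical point of multiplicity $\kappa$, the map $f$ has the local form $w\mapsto w^{\kappa+1}$. That point contributes a cycle of length $\kappa+1$ to the permutation induced by its loop, and such a cycle is a product of $\kappa$ transpositions. Hence $\pi_{z,\theta^+}$ is obtained from $\pi_{z,\theta^-}$ by $m$ exchanges between positions. Label these exchanges with $\theta^*$.

Choose $\theta_0>0$ such that all of $(0,\theta_0]$ is regular. From $\theta_0$ to $\theta_0+1$ there are exactly $\deg f'=n-1$ exchanges. The two ends of this interval describe the same ray, so (4) gives $\pi_{z,\theta_0+1}(j)=\pi_{z,\theta_0}(j)-1$ for all $j$. The product of the exchanges is therefore an $n$-cycle. Viewed as edges on $[n]$, they must form a connected multigraph, and a connected multigraph with $n$ vertices and $n-1$ edges is a tree. Its edges with labels in $(0,1)$ form the required forest. ∎

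## Appendix B: Proof of Lemma 5

Write $d=d_j(Y)$, and put $\eta=1/4000$ and $H=\mathbb E_0e^{-\eta d}$. Let $\mathbb P_*$ be the law on edge sequences with density $e^{-\eta d}/H$ with respect to $\mathbb P_0$.

**The defect is small under $\mathbb P_*$.** On the event in Lemma 4 we have $d\le1$, so
$$H\ge\frac{e^{-\eta}}{24n^2\sigma_j}.$$
Under $\mathbb P_0$, the variable $Y_j$ is a sum of independent centered terms bounded by $8$ in absolute value. The sum of their third absolute moments is at most $8\operatorname{Var}Y_j$. If $\sigma_j>1$, the Berry–Esseen theorem therefore puts the distribution function of $Y_j/\sigma_j$ within $O(1/\sigma_j)$ of the standard normal one. So $Y_j$ lies in any given unit interval with probability $O(1/\sigma_j)$, which is also trivially true when $\sigma_j=1$.

Since $d\ge|Y_j-a_j|$, summing over unit intervals gives $\mathbb E_0e^{-\eta d/2}=O(1/\sigma_j)$. The factors $\sigma_j$ now cancel:
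$$\mathbb E_*e^{\eta d/2}=\frac{\mathbb E_0e^{-\eta d/2}}{H}=O(n^2).$$
As $(d-\Gamma)^+\le\frac2\eta e^{\eta(d-\Gamma)/2}$, a sufficiently large absolute multiple $\Gamma$ of $\log n$ gives $\mathbb E_*(d-\Gamma)^+\le1/(200n)$.

**Sampling one edge at a time.** Given the earlier edges, $\mathbb P_*$ chooses $e\in E_s$ with probability proportional to
$$\psi(e)=\mathbb E_0\big[e^{-\eta d}\mid\text{earlier edges},\ e_s=e\big].$$
The shadow draws $T$ independent uniform choices of the later edges. It estimates every $\psi(e)$ by the sample mean $\hat\psi(e)$, using the same samples for all $e$, and takes $\nu$ proportional to $\hat\psi$.

Changing $e$ moves $Y$ by at most $16$ in the maximum norm. Thus $\hat\psi(e)/\hat\psi(e')\le e^{16\eta}<1+1/200$ for all $e,e'$, and $\nu$ is always nearly uniform.

Let $\bar\psi$ be the average of $\psi$ over $E_s$. The samples lie in $[0,1]$, so $\mathbb E|\hat\psi(e)-\psi(e)|\le\sqrt{\psi(e)/T}$. The expected total variation distance between $\nu$ and the exact conditional law is then at most
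$$\frac{\sum_e\mathbb E|\hat\psi(e)-\psi(e)|}{\sum_e\psi(e)}\le(T\bar\psi)^{-1/2}.$$
Under $\mathbb P_*$, the earlier edges have density $\bar\psi/H$ with respect to $\mathbb P_0$. Hence
$$\mathbb E_*\bar\psi^{-1/2}=\frac{\mathbb E_0\bar\psi^{1/2}}H\le H^{-1/2}.$$
Couple the shadow with $\mathbb P_*$ one step at a time until they first disagree. They disagree at some step with probability at most $K(TH)^{-1/2}$. Both $1/H$ and the maximum of $d$ are bounded by fixed polynomials in $n$ and $K$. A polynomial $T$, chosen in advance, therefore changes the expectation of $(d-\Gamma)^+$ by at most $1/(200n)$. ∎
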